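# Thicket: Tree Speculation Is Worst-Case Optimal for Offloaded Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

When a language model does not fit in fast memory, decoding time is dominated by loading its weights. Tree speculation produces several tokens per pass over the weights, but the gain is only logarithmic in the tree size. Existing proofs of this limit treat the model as a black box, so they leave open whether an algorithm that inspects the weights can do much better. We prove that in the worst case it cannot.

We construct Thicket, a family of polynomial-size transformers with $L$ offloaded layers and width $O(d)$. We allow every algorithm that loads one layer at a time and retains $M$ bits from each load, with unlimited computation and any loading order. For $d\ll M\le d^{2-\varepsilon}/(LN^2)$ and $N\gg\log d$, the optimal number of loads for generating $N$ tokens is
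$$(1+o(1))\,\frac{(L-1)\,N\,D}{\log(M/d)},$$
where $D$ is the per-token KL divergence from the target to the draft. A lossless tree decoder attains this number. Any algorithm that saves a constant fraction of it has total variation error tending to one. For greedy decoding, the Sequoia tree itself is optimal. The lower bound is unconditional, and it follows from a simulation of arbitrary offloading algorithms by black-box decoders.

## 1 Introduction

Autoregressive generation reads the weights of a model once per token. In offloading systems [21] each read crosses a slow link, and the accelerator spends most of its time waiting. Speculative decoding [2, 3] spreads this cost over several tokens by scoring a draft model's guesses in one pass. Tree methods [1, 4] score many alternative guesses together. Sequoia [1] optimizes the tree and reports its largest speedups in the offloading setting.

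The returns diminish quickly. A tree with $n$ nodes yields on the order of $\log n$ tokens per pass, and several papers show that draft-and-verify methods cannot improve on this order [5, 6, 7]. These bounds assume that the algorithm learns about the target only through its next-token distributions at chosen prefixes.

An inference engine has more freedom than that. While a layer is in fast memory, the engine can compute anything from its weights. It could search exponentially many continuations, compress their activations jointly, skip layers, visit them out of order, or keep a sketch of each. Black-box bounds cover none of these strategies.

We therefore ask: *can any algorithm obtain more tokens per pass over the weights than tree speculation?*

There are three obstacles to a lower bound. First, the hard black-box targets have independent randomness at exponentially many prefixes, which a network of polynomial size cannot store. Second, a general algorithm has no draft tree or verification step to analyze. Third, a sampler chooses its own output, so it can steer toward the prefixes it knows most about.

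We address these obstacles as follows.

- In Section 3.1, we construct the Thicket transformers. Their next-token distributions are independent on every sufficiently small set of prefixes, and each one depends on all the layers.
- In Section 3.2, we simulate an arbitrary offloading algorithm by a black-box decoder with about one round per pass and $O(M/d)$ queries per round. We deduce that a pass adds at most about $\log(M/d)$ nats to the target-to-draft log-likelihood ratio of the output.
- In Section 3.3, we give a lossless tree decoder that meets this bound.

Section 4 combines these results into the optimal load count, including its leading constant. All proofs are in Appendix C. The result is an asymptotic worst-case statement, and Appendix A describes what it leaves open.

## 2 Background

We recall the black-box limits (Section 2.1) and define the larger class of algorithms that we study (Section 2.2). Logarithms are natural unless a base is shown.

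### 2.1 Tree speculation

**Sequoia trees.** Suppose the $i$-th child of an accepted node is accepted with probability $p_i$. The score of a node is the product of these probabilities along its path. Sequoia [1] chooses the $n$-node tree of largest total score. This total, denoted $G(n)$, is the expected number of tokens per pass. Kobus and Gündüz [5] relate these trees to Tunstall codes, which explains the rate $\log n/H(p)$, where $H$ is entropy.

**Black-box limits.** Pankratov and Alistarh [6] prove a logarithmic limit for deterministic drafting. Pan [7] considers targets with a fresh random distribution at each prefix. In that model no lossless verifier exceeds $\log n/D$ tokens per call to first order, where $D$ is the average KL divergence from target to draft.

### 2.2 Offloaded decoding

Let $W=(W_1,\dots,W_L)$, with $L\ge2$, be the offloaded weights, one matrix per layer.

**Definition 2.1.** An *offloading decoder* knows everything about the model except $W$. It has random coins and unlimited computation, and it runs in two phases.

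1. **Setup.** For each $\ell$ in turn, it reads $W_\ell$ and records an $M_0$-bit *summary*. This phase is free.
2. **Loads.** It repeatedly chooses an index $\ell$, reads $W_\ell$, and records an $M$-bit *note*.

Summaries and notes are called *messages*. A message may be any function of the matrix being read, the coins, and all earlier messages. The choice of layer, the decision to stop, and the output are functions of the coins and the messages so far. The cost is the number of loads.

In tree speculation, a note holds the tree's activations and its new key-value entries. In general a note need not represent activations at all. Old notes stay readable at no cost, which only strengthens a lower bound.

## 3 Thicket

We first define the models, then prove that reading their weights is no more useful than querying them, and finally give a decoder that matches the resulting bound.

### 3.1 Model construction

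#### 3.1.1 Construction

Fix a vocabulary $[V]$, a prime $q$, and distributions $P_z$ on $[V]$ indexed by $z\in\mathbb F_q$. The draft distribution and its divergence from the target are
$$Q=\frac1q\sum_z P_z,\qquad D=\frac1q\sum_z \mathrm{KL}(P_z\,\|\,Q).$$
We assume that $D>0$ and that $Q$ has full support.

The task is to generate $N$ tokens. A *node* is a string of length less than $N$, and $\mathcal X$ is the set of nodes. For a string $y$ of length at most $N$, let $\mathrm{path}(y)=\{y_{<t}:1\le t\le |y|\}$. Given a width $d$, set
$$m=N\lceil\log_2(V+1)\rceil,\quad \lambda=\lceil\log_2 d\rceil+1,\quad k=\Big\lfloor \frac{d}{6\lambda^2m}\Big\rfloor,\quad K=6\lambda mk .$$

Let $\phi:\mathcal X\to\{0,1\}^K$ be a fixed feature map, chosen in Proposition 3.2.

**Definition 3.1.** For matrices $W_\ell\in\mathbb F_q^{d\times K}$, the activations and the *label* of a node $x$ are
$$a_\ell(x)=W_\ell\,\phi(x),\qquad z(x)=\sum_{\ell<\ell'}\langle a_\ell(x),a_{\ell'}(x)\rangle\in\mathbb F_q .$$
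The *Thicket model* with weights $W$ is $P_W(\cdot\mid x)=P_{z(x)}$.

Throughout, the matrices are independent and uniformly random. We measure message lengths in activation vectors:
$$n=\frac{M}{d\log_2q},\qquad n_0=\frac{M_0}{d\log_2 q}.$$
Up to a constant factor, $n$ is the size of the largest tree whose activations fit in a note.

Asymptotic statements refer to the following regime, with $V$, $q$, $(P_z)$ and $\varepsilon>0$ fixed:
$$d\to\infty,\qquad n\to\infty,\qquad \frac N{\log d}\to\infty,\qquad n\le n_0\le \frac{d^{1-\varepsilon}}{LN^2}.\tag{1}$$

#### 3.1.2 Theoretical Results

**Proposition 3.2.** Suppose $k\ge N$. The map $\phi$ can be chosen so that the following hold.

1. The features of any $k$ or fewer distinct nodes are linearly independent over $\mathbb F_q$.
2. A causal transformer with ReLU-gated MLPs, width $O(d)$ and depth $L+O(\log(dL))$ computes $P_W$. Each $W_\ell$ appears in a single layer of its own, and the other layers do not depend on $W$.
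3. If $W$ is random and $Y\sim P_W$, the pairs $(z(Y_{<t}),Y_t)$ for $1\le t\le N$ are i.i.d. Their law is $\nu(z)P_z(v)$, where $\nu$ is within total variation distance $q^{-d}$ of uniform.

### 3.2 From layer loads to queries

**Definition 3.3.** A *query decoder* faces labels $(z(x))_{x\in\mathcal X}$ that are fully independent and uniform. In each round it chooses a set of new nodes, using its coins and earlier answers, and receives their labels. It then outputs a string $Y\in[V]^N$.

Tree speculation is the special case in which each round queries a tree rooted at the current prefix.

#### 3.2.1 Algorithm

Our simulator tracks what the messages reveal about each layer. When they make a layer's activations too predictable on some nodes, we reveal those activations completely and say that the layer has *fixed* those nodes. On average a note fixes only $O(n)$ nodes.

We group the loads into *stages* of $s<L$ loads, and the setup into two further stages. A node is *exposed* once it has been fixed by $L-s$ layers, or by any layer during setup.

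At least $L-s$ layers go unread in each stage. Hence every unexposed node is unfixed in some unread layer, and this keeps its label unpredictable throughout the stage.

> **Algorithm 1: Simulating an offloading decoder**
>
> 1. For each stage:
>    - Sample its messages and revealed activations from their true conditional law, given the earlier transcript and the labels of the nodes exposed so far.
>    - Query all newly exposed nodes in one round.
> 2. Output the string that the offloading decoder outputs on this transcript.

Appendix C.2 gives the precise definition.

#### 3.2.2 Theoretical Results

**Theorem 3.4 (Simulation).** Let $s$ and $T\ge1$ be integers with $L/2\le s\le L-1$, and let $B=sT$. Suppose $n,n_0\ge1$ and
$$16(Ln_0+Bn)+N\le k.\tag{2}$$
For every offloading decoder with at most $B$ loads, there is a query decoder with $T+2$ rounds such that:

- it makes at most $k$ queries in the first two rounds together;
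- it makes at most $16Bn/(L-s)$ queries in the other rounds together;
- the laws of $\big(Y,\,z|_{\mathrm{path}(Y)}\big)$ under the two decoders are within total variation distance $d\,q^{-d/6}$.

For example, when $s=(1-\eta)L$, a pass over the weights becomes $1/(1-\eta)$ rounds with at most $16n/\eta$ queries each on average.

To account for a sampler's freedom to steer, we measure progress by the log-likelihood ratio
$$\Lambda(y)=\sum_{t=1}^{|y|}\log\frac{P_{z(y_{<t})}(y_t)}{Q(y_t)} .$$
Text sampled from the target has $\Lambda\approx ND$. The next theorem bounds $\Lambda$ for every decoder, with no assumption about its accuracy.

**Theorem 3.5 (Progress per pass).** Under the hypotheses of Theorem 3.4, the output $Y$ of the offloading decoder satisfies, for every $u>0$,
$$\Pr\Big[\Lambda(Y)\ge T\log\Big(1+\frac{16Vns}{L-s}\Big)+2\log(Vd)+u\Big]\le e^{-u}+d\,q^{-d/6}.$$

The summaries can be far larger than the notes, yet they contribute only the one-time term $2\log(Vd)$.

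### 3.3 A matching tree decoder

#### 3.3.1 Algorithm

To match Theorem 3.5, a decoder must gain about $\log n$ nats per pass. We resample whole blocks, an idea also used by Pan [7], following [20]. Resampling occasionally needs serial target calls to stay exact. We batch these calls and include them in the cost.

Let
$$n'=\lfloor n/4\rfloor,\qquad b=\Big\lfloor\frac{\log n-(\log n)^{2/3}}{D}\Big\rfloor,\qquad g=\lfloor n'/b^3\rfloor .$$
An *evaluation* computes the labels of at most $n'$ nodes. At the current prefix $x$, a block $y\in[V]^b$ has weight $w(y)=P_W(y\mid x)/\prod_tQ(y_t)$. The last block is shortened so that the output has length $N$.

> **Algorithm 2: Generating one block**
>
> 1. Draw $g$ independent blocks $y^1,\dots,y^g$ from the draft and evaluate their tree. Let $S=\sum_i w(y^i)$.
> 2. Select at most one block, choosing $y^i$ with probability $w(y^i)/\max(g,S)$. If a block is selected, return it.
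> 3. Otherwise run independent trials, $b^2$ at a time, and return the block of the first successful trial. In a trial:
>    - Sample $y\sim P_W(\cdot\mid x)$ token by token.
>    - Draw $g-1$ fresh draft blocks and compute their total weight $S'$.
>    - Succeed with probability $1-g/\max(g,\,w(y)+S')$.

#### 3.3.2 Theoretical Results

**Proposition 3.6.** In regime (1), repeating Algorithm 2 gives an offloading decoder whose output has law exactly $P_W$ for every $W$. It uses no summaries and reads only its latest note. Averaged over $W$ and its coins, it makes at most $(1+o(1))(L-1)ND/\log n$ loads.

## 4 End-to-end Results

**Setup.** We work in regime (1) and write
$$B^*=\frac{(L-1)\,N\,D}{\log n}.$$
The *error* of a decoder is the total variation distance between its output law and $P_W$, averaged over $W$. A decoder is *lossless* if its error is zero.

**Main results.**

**Theorem 4.1 (Optimal number of loads).**

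1. For every fixed $\delta\in(0,1)$, any offloading decoder with at most $(1-\delta)B^*$ loads has error $1-o(1)$.
2. Any offloading decoder with error at most $\eta$ makes at least $(1-\eta-o(1))B^*$ loads in expectation.
3. The minimum expected number of loads over all lossless offloading decoders is $(1+o(1))B^*$, and Algorithm 2 attains it.

For greedy decoding, take an acceptance vector $p_1\ge\dots\ge p_V>0$ with $V\ge2$, whose entries are multiples of $1/q$ and sum to one. For each token $v$, let exactly $qp_v$ of the distributions $P_z$ be the point mass at $v$. Then $Q=p$ and $D=H(p)$.

**Corollary 4.2 (Optimality of the Sequoia tree).** On these greedy models, the Sequoia tree with $n'$ nodes uses $(1+o(1))(L-1)N/G(n)$ loads in expectation. Any offloading decoder limited to a $1-\delta$ fraction of this number, for fixed $\delta>0$, outputs the greedy continuation with probability $o(1)$.

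**Analysis.**

1. The speed limit is set by the number of activation vectors that can be kept from a load. More arithmetic does not raise it, and doubling the speed requires squaring $n$.
2. The memory range is nearly the largest possible. When $L$ and $N$ are $d^{o(1)}$, the theorem allows notes of $d^{2-\varepsilon}$ bits for any $\varepsilon>0$. Notes of $O(d^2)$ bits can copy entire layers, so $L$ loads then suffice.
3. Pinning layers in fast memory saves only the loads of those layers. If $r\le L-2$ prespecified matrices are always visible, the results hold with $L-r$ in place of $L$. The proofs are unchanged once the simulator treats the pinned matrices as additional coins.

## 5 Conclusion

We determined the number of layer loads needed to decode a family of polynomial-size transformers, allowing arbitrary computation on each loaded layer. Tree speculation attains the optimum, including the leading constant. A method that beats logarithmic scaling in this setting must therefore use a property of trained models that Thicket lacks. Identifying such properties is a natural next step.

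## Appendix A: Limitations

**The models.** Thicket is built to be hard, and we make no claim about any particular trained model. The constants in (2) require widths beyond those in current use. The transformer has no normalization layers. Its $O(\log(dL))$ layers that do not depend on $W$ are free in both bounds.

**The cost model.** A load reads one whole layer, and at most $M$ bits of it are retained. We do not treat word-by-word access, or a changing cache of several whole layers. Summaries are computed one layer at a time. Unrestricted joint preprocessing of all layers is excluded, since with a fixed prompt it could store the output itself. Extending the bound to such preprocessing with random prompts remains open.

## Appendix B: Related Work

The limits in [5, 6, 7, 8] concern draft-and-verify algorithms. The closest to ours is the rate $\log n/D$ in [7]. Lemma C.4 is a version of that converse for arbitrary adaptive queries and inexact outputs. Our main contribution is that the same rate constrains algorithms that read the weights of a polynomial-size model. The upper bound relies on the principle that importance sampling needs about $e^{\mathrm{KL}}$ samples [15].

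Lower bounds on I/O are known for fixed computation graphs [16] and for attention [17]. Communication arguments have also bounded key-value cache size [18] and transformer expressivity [19]. These works do not bound how often weights must be reread during generation.

Theorem 3.4 is a query-to-communication lifting theorem. We take blockwise density from [10], the density-restoring partition from [9], and the inner-product estimate from [14]. Such partitions have also been applied directly to pointer chasing [12].

The closest lifting theorem is [11], which covers inner products and preserves rounds. It has two parties and a separate input block for every possible query, which here would require exponentially many weights. Our argument needs only $k$-wise independence. It also handles $L$ layers read in an adaptive order, and the exposure threshold $L-s$ gives the sharp dependence on $L$.

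## Appendix C: Method details and proofs

### C.1 Proof of Proposition 3.2: Properties of the model

**Part 1.** Give each token a distinct nonzero binary code of length $m/N$. Encode a node by a zero block, then the codes of its tokens, then zero blocks up to length $m$. This defines an injective map $\mathrm{enc}:\mathcal X\to\{0,1\}^m$.

We use the isolation argument of [13]. Choose each feature independently, as follows. Draw $r$ uniformly from $\{1,\dots,\lambda\}$, draw a uniform affine map $A:\mathbb F_2^m\to\mathbb F_2^r$, and set $\phi_i(x)=\mathbf 1[A(\mathrm{enc}(x))=0]$. Say that a feature *isolates* a set $I$ if it equals one at exactly one element of $I$.

Let $1\le|I|\le k$. With probability $1/\lambda$ we draw $r=\lceil\log_2|I|\rceil+1$, and then $t=|I|2^{-r}\in(1/4,1/2]$. By pairwise independence, the feature then isolates $I$ with probability at least $t(1-t)>1/6$.

So the probability that no feature isolates $I$ is at most $e^{-K/(6\lambda)}=e^{-mk}$. There are at most $2^{mk}$ such sets, so some choice of $\phi$ isolates them all. The support of a linear dependency cannot be isolated, which proves part 1.

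Consequently, for any $k$ or fewer distinct nodes $x$, the vectors $a_\ell(x)$ are independent and uniform, jointly over $\ell$ and $x$.

**Part 2.** A gated MLP maps $h$ to
$$h+W_{\rm down}\big(\mathrm{ReLU}(W_{\rm gate}h)\odot W_{\rm up}h\big).$$
Keep a constant coordinate in the residual stream. One hidden unit can then compute the ReLU of an affine function, or the product of two affine functions when the first is nonnegative.

For integers, $\mathbf 1[u\ge c]=\mathrm{ReLU}(u-c+1)-\mathrm{ReLU}(u-c)$. To reduce $u\in\{0,\dots,R\}$ modulo an integer $c$, subtract $2^ic\,\mathbf 1[u\ge2^ic]$ for decreasing $i$. This takes $O(\log R)$ layers of two units each.

The network has four parts. All attention sublayers except the one below output zero.

1. *Encoding.* Position $0$ holds a start symbol with code zero. The embedding at position $t$ contains $t+1$, the one-hot position vector $e_t$, and the token's code. An MLP writes $e_t\otimes\text{code}$. Causal attention with equal scores averages this vector over positions $0,\dots,t$. Multiplying by $t+1$ gives $\mathrm{enc}(x)$.
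2. *Features.* Compute the at most $\lambda K\le d$ affine forms over the integers, and reduce them modulo $2$ in parallel. Each feature is $\mathrm{ReLU}(1-\text{the sum of its parities})$.
3. *Offloaded layers.* Regard the entries of $W_\ell$ as integers in $\{0,\dots,q-1\}$. Keep registers $\sigma\in\mathbb Z^d$ and $\zeta\in\mathbb Z$, initially zero. Using $2d$ units, layer $\ell$ performs
$$(\sigma,\zeta)\leftarrow\big(\sigma+W_\ell\phi,\ \zeta+\langle\sigma,W_\ell\phi\rangle\big).\tag{3}$$
All values are nonnegative and polynomially bounded in $d$ and $L$.
4. *Output.* Reduce $\zeta$ modulo $q$ to obtain $z(x)$. Form its one-hot vector from threshold indicators, and map it linearly to the logits $\log P_z(v)$, with $-\infty$ for zero probabilities. For point masses one can instead use finite logits and decode greedily.

**Part 3.** Fix $y\in[V]^N$. Since $N\le k$, the labels on $\mathrm{path}(y)$ are independent, with a common law $\nu$. Hence the probability that $Y=y$ and that these labels are $z_1,\dots,z_N$ equals $\prod_t\nu(z_t)P_{z_t}(y_t)$.

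Given $a_2(x),\dots,a_L(x)$, the label is $\langle a_1(x),\sum_{\ell\ge2}a_\ell(x)\rangle$ plus a constant. It is uniform unless the sum is zero, which has probability $q^{-d}$. ∎

### C.2 Proof of Theorem 3.4: Simulation

The simulator samples the offloading decoder's coins itself, so we may fix them. We pad the decoder to exactly $B$ loads. For $J\subseteq\mathcal X$, write $a_\ell(J)=(a_\ell(x))_{x\in J}$, and define $z(J)$ similarly.

#### C.2.1 The extended transcript

A *state* of layer $\ell$ is a pair $(\mathcal W_\ell,F_\ell)$. Here $\mathcal W_\ell$ is a nonempty set of matrices, $F_\ell\subseteq\mathcal X$ has at most $k$ elements, and $a_\ell(F_\ell)$ is the same for every matrix in $\mathcal W_\ell$.

The state is *$\theta$-dense* if a uniform matrix in $\mathcal W_\ell$ satisfies
$$\Pr[a_\ell(J)=\alpha]\le q^{-\theta d|J|}$$
for all $\alpha$ and all $J\subseteq\mathcal X\setminus F_\ell$ with $|F_\ell\cup J|\le k$. Initially $\mathcal W_\ell$ contains all matrices and $F_\ell$ is empty. This state is $1$-dense by Proposition 3.2.

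**Lemma C.1 (after [9]).** Let $(\mathcal W,F)$ be a state and let $\theta\in(0,1)$. There are a partition $\mathcal W=\mathcal W^1\cup\mathcal W^2\cup\cdots$ and sets $F^i\supseteq F$ such that each $(\mathcal W^i,F^i)$ is a $\theta$-dense state and
$$\frac{|\mathcal W^i|}{|\mathcal W|}\ge\gamma_i\,q^{-\theta d|F^i\setminus F|},\qquad\text{where }\gamma_i=\sum_{j\ge i}\frac{|\mathcal W^j|}{|\mathcal W|}.$$
If $i$ indexes the part containing a uniform element of $\mathcal W$, then $\mathbb E[\gamma_i^{-1/2}]\le2$.

*Proof.* Let $\mathcal S$ be the set of matrices not yet assigned to a part. Call $I\subseteq\mathcal X\setminus F$ *heavy* if $|F\cup I|\le k$ and some value $\alpha$ of $a(I)$ has probability at least $q^{-\theta d|I|}$ in $\mathcal S$. The empty set is heavy.

Choose an inclusion-maximal heavy set $I$ and a corresponding $\alpha$. Let the next part consist of the matrices in $\mathcal S$ with $a(I)=\alpha$, and let $F^i=F\cup I$. Repeat until $\mathcal S$ is empty.

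The size bound holds by construction. If a set $J$ violated density in this part, then $I\cup J$ would be heavy, contradicting maximality. Finally,
$$\mathbb E[\gamma_i^{-1/2}]=\sum_i(\gamma_i-\gamma_{i+1})\gamma_i^{-1/2}\le\int_0^1t^{-1/2}\,dt=2.\qquad∎$$

After each message about layer $\ell$, restrict $\mathcal W_\ell$ to the matrices that produce this message. Then apply Lemma C.1, with $\theta=7/8$ for a summary and $\theta=3/4$ for a note. Append the index of the part containing $W_\ell$ to the transcript, and make that part the new state. The decoder ignores these indices.

Each entry of this *extended transcript* depends on one matrix and on earlier entries. So, given the extended transcript, the matrices are independent and uniform on their sets $\mathcal W_\ell$. After each update, all states are $3/4$-dense.

#### C.2.2 Few nodes are fixed

Say that *overflow* occurs if $\sum_\ell|F_\ell|$ grows by more than $16Ln_0$ during setup, or by more than $16Bn$ during the loads.

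**Lemma C.2.** Overflow has probability at most $4q^{-d/2}$.

*Proof.* Consider either phase, and condition on the transcript at its start. The phase has $B'$ messages of $M'$ bits, where $(B',M')$ is $(L,M_0)$ or $(B,M)$. It restores $\theta$-density, and it begins with states that are $(\theta+\frac18)$-dense.

Let $\Delta$ be the growth of $\sum_\ell|F_\ell|$ in the phase, and let
$$\mu=\prod_\ell\frac{|\mathcal W_\ell^{\rm end}|}{|\mathcal W_\ell^{\rm start}|}.$$
Let $\pi_t$ be the conditional probability of the $t$-th message, and let $\gamma^{(t)}$ be the value of $\gamma_i$ for the part selected after it. Lemma C.1 and the density of the starting states give, respectively, the two inequalities
$$q^{-\theta d\Delta}\prod_t\pi_t\gamma^{(t)}\ \le\ \mu\ \le\ q^{-(\theta+1/8)d\Delta}.$$
Therefore $q^{d\Delta/16}\le\prod_t(\pi_t\gamma^{(t)})^{-1/2}$.

A message has at most $2^{M'}$ values, so Cauchy–Schwarz gives $\mathbb E[\pi_t^{-1/2}\mid\text{past}]\le2^{M'/2}$. Together with Lemma C.1, this yields $\mathbb E[q^{d\Delta/16}]\le2^{B'(1+M'/2)}$. By Markov's inequality,
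$$\Pr\Big[\Delta>\frac{16B'M'}{d\log_2q}\Big]\le2^{-B'(M'/2-1)}\le2q^{-d/2},$$
where we used $M'\ge d\log_2q\ge2$. Summing over the two phases proves the lemma. ∎

#### C.2.3 An unread layer hides the labels

Let $\omega=e^{2\pi i/q}$. For $c:\mathcal X\to\mathbb F_q$, let $\chi_c=\omega^{\sum_xc(x)z(x)}$.

**Lemma C.3.** Condition on an extended transcript. Let $j\ne j'$, and suppose that $\operatorname{supp}c\not\subseteq F_j\cup F_{j'}$ and $|F_j\cup F_{j'}\cup\operatorname{supp}c|\le k$. If $f$ is a complex function of the matrices other than $W_j$ and $|f|\le1$, then
$$|\mathbb E[f\chi_c]|\le q^{-d/4}.$$

*Proof.* Fix all matrices except $W_j$ and $W_{j'}$. Each label $z(x)$ is $\langle a_j(x),a_{j'}(x)\rangle$ plus terms that depend on at most one of these two matrices. For $x\in F_j\cup F_{j'}$, the inner product also depends on at most one of them.

Put $J=\operatorname{supp}c\setminus(F_j\cup F_{j'})$, which is nonempty. Let $\mathbf u=(c(x)a_j(x))_{x\in J}$ and $\mathbf v=a_{j'}(J)$. Then
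$$f\chi_c=f_1(W_j)\,f_2(W_{j'})\,\omega^{\langle\mathbf u,\mathbf v\rangle}$$
for some functions with $|f_1|,|f_2|\le1$. By independence,
$$\mathbb E[f\chi_c]=\sum_{u,v}\alpha(u)\beta(v)\,\omega^{\langle u,v\rangle},$$
where $|\alpha(u)|\le\Pr[\mathbf u=u]$ and $|\beta(v)|\le\Pr[\mathbf v=v]$.

Density gives $\|\alpha\|_2^2,\|\beta\|_2^2\le q^{-3d|J|/4}$. The matrix $(\omega^{\langle u,v\rangle})$ has orthogonal rows and operator norm $q^{d|J|/2}$. The expectation is therefore at most $q^{-d|J|/4}$ in absolute value. ∎

#### C.2.4 The simulator

Split the setup into two stages of at most $s$ messages each, which is possible because $s\ge L/2$. Split the loads into $T$ stages of $s$ messages each.

Let $h_e$ be the extended transcript after stage $e$. Let $U_e$ be the set of nodes that, by this time, have entered some $F_\ell$ during setup or belong to at least $L-s$ of the sets $F_\ell$. Set $U_0=\emptyset$. Add a final stage $T+3$ with no messages, and put $U_{T+3}=U_{T+2}\cup\mathrm{path}(Y)$. Write $J_e=U_e\setminus U_{e-1}$.

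In stage $e\le T+2$, the simulator samples $h_e$ from its real conditional law given $(h_{e-1},z(U_{e-1}))$. It aborts if this condition has probability zero or if $h_e$ shows overflow. Otherwise it queries $J_e$. At the end it outputs $Y$, or an arbitrary string if it aborted. It need not query $J_{T+3}$, since those labels are already independent and uniform in its world.

**Query count.** The first two rounds contain at most $16Ln_0\le k$ queries. A node queried later was not fixed during setup, so it entered at least $L-s$ sets $F_\ell$ during the loads. There are at most $16Bn/(L-s)$ such nodes.

**Accuracy.** Until overflow, the real and simulated processes differ only in how $z(J_e)$ is drawn. The simulator receives uniform labels, while the real process uses the conditional law given $(h_e,z(U_{e-1}))$. Let $\eta_e$ be the total variation distance between these two laws, averaged over the real process and counted as zero on overflow. Coupling the processes stage by stage shows that the final distance is at most
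$$\Pr[\text{overflow}]+\sum_{e=1}^{T+3}\eta_e.\tag{4}$$

To bound $\eta_e$, condition on $h_{e-1}$. For a continuation $h_e$ without overflow and for $\zeta\in\mathbb F_q^{U_e}$, Fourier inversion gives
$$\Pr[h_e,\ z(U_e)=\zeta]=q^{-|U_e|}\sum_{\operatorname{supp}c\subseteq U_e}\omega^{-\langle c,\zeta\rangle}\,\mathbb E[\mathbf 1_{h_e}\chi_c].$$
The terms with $\operatorname{supp}c\subseteq U_{e-1}$ sum to $q^{-|J_e|}\Pr[h_e,\ z(U_{e-1})=\zeta|_{U_{e-1}}]$. This is the probability obtained when the new labels are uniform. So the conditional value of $\eta_e$ is at most
$$\frac12\sum_c\ \sum_{h_e:\ \operatorname{supp}c\subseteq U_e}\big|\mathbb E[\mathbf 1_{h_e}\chi_c]\big|,\tag{5}$$
where $h_e$ has no overflow and $\operatorname{supp}c\not\subseteq U_{e-1}$.

Fix a $c$ whose inner sum is nonempty, and fix $x\in\operatorname{supp}c\setminus U_{e-1}$. Below, $F_\ell$ refers to the state at $h_{e-1}$. By (2), $|\operatorname{supp}c\cup\bigcup_\ell F_\ell|\le k$.

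The node $x$ lies in at most $L-s-1$ of the sets $F_\ell$, while each continuation leaves at least $L-s$ layers unread. Assign to each continuation the least unread layer $j$ with $x\notin F_j$.

The indicators of the continuations assigned to $j$ have disjoint supports, and given $h_{e-1}$ they do not depend on $W_j$. Multiplying each by a suitable complex phase, we can write their contribution to the inner sum in (5) as $\mathbb E[f\chi_c]$, where $|f|\le1$ and $f$ does not depend on $W_j$.

At least $s+1\ge2$ layers have not fixed $x$, so some $j'\ne j$ has $x\notin F_{j'}$. Lemma C.3 now bounds this contribution by $q^{-d/4}$. Summing over $j$, the inner sum is at most $Lq^{-d/4}$.

Each relevant $c$ is a sum of $k$ scalar multiples of unit vectors. The number of them is thus at most $(q2^m)^k\le q^{2mk}\le q^{d/12}$. Hence $\eta_e\le\frac L2q^{-d/6}$.

Finally, $TL\le2B$, and (2) gives $16(L+B)\le k\le d/24$. By (4) and Lemma C.2, the total distance is at most
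$$4q^{-d/2}+\big(B+\tfrac32L\big)q^{-d/6}\le d\,q^{-d/6}.\qquad∎$$

### C.3 Proof of Theorem 3.5: Progress per pass

**Lemma C.4.** Suppose a query decoder queries sets $J_1,\dots,J_R$ that always satisfy $\prod_e(1+V|J_e|)\le A$. Then $\mathbb E[e^{\Lambda(Y)}]\le A$.

*Proof.* Fix the decoder's coins, and let $U_e=J_1\cup\dots\cup J_e$. Using independent randomness that does not affect the decoder, we build auxiliary strings $u_0,\dots,u_{R+1}$, with $u_0$ empty.

Call a string $y$ *admissible at step $e$* if it properly extends $u_{e-1}$ and $\mathrm{path}(y)\setminus\mathrm{path}(u_{e-1})$ is disjoint from $U_{e-1}$.

At step $e\le R$, before the answers to $J_e$ arrive, choose uniformly among $1+V|J_e|$ options. One option is to stay. The others are the strings $xv$ with $x\in J_e$ and $v\in[V]$. If an admissible string is chosen, it becomes $u_e$. Otherwise $u_e=u_{e-1}$. At step $R+1$, move to $Y$ if it is admissible, and stay otherwise.

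Condition on the answers before step $e$ and on the auxiliary choices through step $e$. This determines $u_{e-1}$ and $u_e$. The labels on $\mathrm{path}(u_e)\setminus\mathrm{path}(u_{e-1})$ are then independent and uniform, and they are independent of the labels on $\mathrm{path}(u_{e-1})$. Since $\frac1q\sum_zP_z(v)/Q(v)=1$ for every $v$, we obtain $\mathbb E[e^{\Lambda(u_e)}]=\mathbb E[e^{\Lambda(u_{e-1})}]$. Hence
$$\mathbb E[e^{\Lambda(u_{R+1})}]=1.$$

Now fix all labels, which fixes $Y$ and the sets $J_e$. Let $t_e$ be the largest $t\le N$ with $Y_{<t}\in U_e$, or $0$ if there is none. We claim that some sequence of options gives $u_e=Y_{\le t_e}$ for all $e\le R$.

If $t_e=t_{e-1}$, choose to stay. Otherwise $Y_{<t_e}\in J_e$, so $Y_{\le t_e}$ is an option, and it is admissible by the maximality of $t_{e-1}$. This proves the claim. After step $R$, either $u_R=Y$ or $Y$ is admissible, so $u_{R+1}=Y$.

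This sequence of options has probability at least $1/A$. Therefore $1\ge\mathbb E[e^{\Lambda(Y)}]/A$. ∎

By the inequality of arithmetic and geometric means, the query decoder of Theorem 3.4 satisfies the hypothesis of Lemma C.4 with
$$A=(Vd)^2\Big(1+\frac{16Vns}{L-s}\Big)^T .$$
Markov's inequality gives $\Pr[\Lambda(Y)\ge\log A+u]\le e^{-u}$ for that decoder. Since $\Lambda(Y)$ is a function of $(Y,z|_{\mathrm{path}(Y)})$, the bound transfers to the offloading decoder with additive error $dq^{-d/6}$. ∎

### C.4 Proof of Proposition 3.6: The tree decoder

**Cost of an evaluation.** For each node, store its encoding and the registers of (3), reduced modulo $q$. The label is symmetric in the layers, so they can be loaded in any order. While the last layer of one evaluation is loaded, the decoder finishes the labels, chooses the next set of nodes, and applies this layer to them. Thus $R$ evaluations take $1+(L-1)R$ loads.

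For large $d$, the registers, node encodings and stored trial data take at most $3d\log_2q$ bits per node. The text generated so far takes $O(m)=o(d)$ bits. With $n'\le n/4$ nodes, the whole state fits in one note.

**Correctness.** Fix $W$ and $x$. Let $S'$ be the total weight of $g-1$ independent draft blocks, and define
$$\kappa(y)=\mathbb E\Big[\frac g{\max(g,\,w(y)+S')}\Big]\le1 .$$
By symmetry among the drafts, step 2 returns $y$ with probability $P_W(y\mid x)\kappa(y)$. So step 3 is reached with probability
$$\beta=\sum_yP_W(y\mid x)\big(1-\kappa(y)\big).$$
One trial succeeds with block $y$ with probability $P_W(y\mid x)(1-\kappa(y))$. If $\beta>0$, step 3 therefore returns $y$ with conditional probability $P_W(y\mid x)(1-\kappa(y))/\beta$. In total, $y$ is returned with probability $P_W(y\mid x)$. Induction over blocks proves that the decoder is lossless.

**Number of evaluations.** A batch of $b^2$ trials takes at most $b+1$ evaluations. The first $b$ sample the target blocks in parallel, and the last scores at most $b^3g\le n'$ draft nodes.

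A batch succeeds with probability $1-(1-\beta)^{b^2}\ge b^2\beta/(1+b^2\beta)$. The expected number of evaluations for one block is therefore at most
$$1+(b+1)(\beta+b^{-2}).\tag{6}$$

Step 2 also shows that $\beta=\mathbb E(1-S/g)_+$. Put $A=g/b^4$ and $\tau=P_W(w>A\mid x)$. Under the draft, the truncated weight $w\mathbf 1[w\le A]$ has mean $1-\tau$ and variance at most $A$. Hence
$$\beta\le\tau+\sqrt{A/g}=\tau+b^{-2}.$$

Now average over $W$ and over the prefix $x$, which has the target law. By Proposition 3.2, the log-weight of a target block is a sum of at most $b$ bounded i.i.d. variables with mean $D+O(q^{-d})$. We have
$$bD\le\log n-(\log n)^{2/3},\qquad \log A=\log n-O(\log\log n).$$
Hoeffding's inequality gives $\mathbb E\tau\le\exp(-\Omega((\log n)^{1/3}))=o(1/b)$. So (6) averages to $1+o(1)$, uniformly over blocks. There are $\lceil N/b\rceil=(1+o(1))ND/\log n$ blocks, which proves the bound. ∎

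### C.5 Proof of Theorem 4.1: Optimal number of loads

Fix $\delta\in(0,1)$, and let $\mathcal E$ be the event $\Lambda(Y)\ge(1-\delta/2)ND$. If $Y\sim P_W$, Proposition 3.2 and Chebyshev's inequality give $\Pr[\mathcal E]=1-o(1)$.

**Part 1.** Take $s=L-\lceil L/\log n\rceil$. For large $n$,
$$\frac L2\le s\le L-1,\qquad s\ge(L-1)\Big(1-\frac2{\log n}\Big),\qquad \frac s{L-s}\le\log n .$$
Let $T=\lceil(1-\delta)B^*/s\rceil$. Then $T\le1+(1-\delta+o(1))ND/\log n$. In particular, $sT\le LN$ for large $d$.

The left side of (2) is thus at most $33LNn_0\le33d^{1-\varepsilon}/N$, while $k=\Theta(d/(N\log^2d))$. So (2) holds for large $d$. Since $\log d=o(N)$ and $n\le d$,
$$T\log\Big(1+\frac{16Vns}{L-s}\Big)+2\log(Vd)\le(1-\delta+o(1))ND .$$
Theorem 3.5 with $u=\delta ND/4$ shows that the decoder's output satisfies $\mathcal E$ with probability $o(1)$. Its error is at least the difference between the two probabilities of $\mathcal E$, which is $1-o(1)$.

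**Part 2.** A decoder with error at most $\eta$ violates $\mathcal E$ with probability at most $\eta+o(1)$. Apply the argument of part 1 to this decoder truncated after $(1-\delta)B^*$ loads. It shows that the probability of both stopping by then and satisfying $\mathcal E$ is $o(1)$.

So the decoder exceeds $(1-\delta)B^*$ loads with probability at least $1-\eta-o(1)$. The claim follows because $\delta$ is arbitrary.

**Part 3.** Combine part 2 for $\eta=0$ with Proposition 3.6. ∎

### C.6 Proof of Corollary 4.2: Optimality of the Sequoia tree

We use the classical Tunstall argument, as in [5]. Since $p$ is sorted, an optimal tree of size $r$ consists of $r$ strings of largest score. Let $\theta$ be its smallest score.

Call a string an *exit* if it is outside the tree and its parent is inside. There are $r(V-1)+1$ exits, and their scores sum to one. Each has score in $[\theta/q,\theta]$, because $p_V\ge1/q$. It follows that $\theta\le q/r$.

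The entropy of the exit distribution therefore lies between $\log(r/q)$ and $\log(rV)$. By the chain rule, this entropy equals $H(p)G(r)$. Hence $G(r)=\log r/H(p)+O(1)$, and
$$B^*=(1+o(1))\,\frac{(L-1)N}{G(n)}.$$

With $r=n'$, every evaluation except possibly the last emits an exit string. Each such string adds at least $\log(n'/q)$ to $\Lambda(Y)=\sum_t\log(1/p_{Y_t})$. So the number of evaluations is at most $1+\Lambda(Y)/\log(n'/q)$.

By Proposition 3.2, $\mathbb E\Lambda(Y)=(1+o(1))NH(p)$. The accounting in Appendix C.4 then gives at most $(1+o(1))B^*$ loads in expectation, and Theorem 4.1 gives the matching lower bound.

Finally, $P_W$ is a point mass, so a decoder's error equals its probability of producing the wrong continuation. Part 1 of Theorem 4.1 proves the second claim. ∎
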